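\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=green!50!black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Small-time controllability with cubic potentials]
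{A short proof of small-time approximate controllability for bilinear
Schr\"odinger equations on compact homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parada proved that the bilinear Schr\"odinger equation on a compact connected
normal homogeneous space, with a bounded real drift potential, is globally
approximately controllable in $L^2$ in arbitrarily small time by an invariant
finite-dimensional space of smooth potentials. We give a short proof, valid for
every invariant metric. The potentials are the polynomials of degree at most
three in an equivariant injection into a sphere. The IMS localization formula
generates all higher degrees, without highest weights, invariant theory or
Nash's theorem. To pass from phases to arbitrary states we follow one explicit
trajectory, and no diffeomorphisms are needed. Parada's particular space of
potentials on a compact Lie group is recovered by his own induction. A variant
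of the main argument gives controllability with at most $18d+10$ potentials on
every closed connected Riemannian manifold of dimension $d\ge1$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of
dimension $d\ge1$. (When $M$ is a point, one constant potential controls the
equation exactly.) The system under study is
\begin{equation}\label{eq:Sch}
i\partial_t\psi=\Bigl(-\Delta+V+\sum_{j=1}^m u_j(t)W_j\Bigr)\psi,
\qquad \psi(0)=\psi_0,
\end{equation}
with $V\in L^\infty(M,\R)$, $W_j\in C^\infty(M,\R)$ and piecewise constant real
controls $u_j$. The operator $H:=-\Delta+V$ is self-adjoint on $H^2(M)$, so the
solution $\psi(t;\psi_0,u)$ is given by a product of unitary groups. We write
$\|\cdot\|$ for the norm of $L^2(M,\C)$ and $\S_M$ for its unit sphere. Only the
\emph{control space} $\cW:=\operatorname{span}_\R\{W_1,\dots,W_m\}$ matters.

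\subsection{Literature review}
Duca and Nersesyan \cite{DN} adapted the saturation method of Agrachev and
Sarychev \cite{AS} to control the phase of $\psi$ on tori. Chambrion and Pozzoli
\cite{CP} carried it over to closed manifolds. There, all phases can be controlled
once $\cW$ generates a dense set under the operation $f\mapsto-|\nabla f|^2$.
Beauchard and Pozzoli \cite{BP} deduced global controllability from phase control
on tori and on $\R^d$, through the action of diffeomorphisms.

Two constructions of a suitable finite-dimensional $\cW$ are closest to this note.
Parada \cite{P} treats compact Lie groups and normal homogeneous spaces. On a
quotient, his proof uses the Casimir eigenvalue formula, finite generation of the
algebra of highest-weight functions (by theorems of Hilbert and
Hochschild--Mostow), and a finiteness lemma for exceptional weights. Buffe, Duca
and Parada \cite{BDP} treat every closed manifold. They take up to $3^n$
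trigonometric functions of a Nash embedding into $\R^n$ and argue by induction on
cubes in $\mathbb Z^n$, with separate arguments for the first three cubes. Both
papers reach global controllability through gradient flows, the generation
theorem of \cite{KMP} (see also \cite{AG}) and Moser's theorem. In
\cite[Remark~5.1]{P} the last two are replaced by the density transport of
\cite{KL}.

The proof below depends on none of these results, and the ideas borrowed from
them are reproved and credited where they appear.

\subsection{Main results}

\begin{definition}
A unitary operator $U$ on $L^2(M,\C)$ is \emph{reachable} if, given
$\psi_0\in\S_M$ and $\varepsilon>0$, some control of duration
$T\in(0,\varepsilon]$ achieves $\|\psi(T;\psi_0,u)-U\psi_0\|<\varepsilon$.
Equation \eqref{eq:Sch} has \emph{STAC of phases} if multiplication by
$e^{i\varphi}$ is reachable for all $\varphi\in L^2(M,\R)$. It is
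\emph{$L^2$-STAC} if, given $\psi_0,\psi_1\in\S_M$ and $\varepsilon>0$, some
control of duration $T\in(0,\varepsilon]$ achieves
$\|\psi(T;\psi_0,u)-\psi_1\|<\varepsilon$.
\end{definition}

Here STAC stands for small-time approximate controllability. Unlike
\cite{BP,P}, we do not allow an extra constant phase in the definition; see
Remark~\ref{rem:constant}.

\begin{theorem}[Phase control on homogeneous spaces]\label{thm:hom}
Let a compact Lie group $G$ act smoothly and transitively on $M$ by isometries.
Let $\chi:M\to S^{N-1}$ be any smooth injective map that is equivariant for an
orthogonal representation of $G$; such a map always exists. Let $\cW_M$ be the
space of real polynomials of degree at most $3$ in $\chi_1,\dots,\chi_N$. It is
finite-dimensional, $G$-invariant and contains $1$. For every
$V\in L^\infty(M,\R)$, equation \eqref{eq:Sch} with control space $\cW_M$ has
STAC of phases.
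\end{theorem}

This contains \cite[Theorem~1.2]{P}, which asserts the existence of such an
invariant space when the metric is normal homogeneous. It applies in particular to
compact connected Lie groups with bi-invariant metrics. Our space is not the one
constructed in \cite{P}, and on spheres and on $SO(3)$ it is larger. For groups,
\cite[Theorem~1.1]{P} names a specific space, so we prove that statement as well.

\begin{theorem}[Phase control on compact Lie groups]\label{thm:group}
Let $M=G$ be a compact connected Lie group with a bi-invariant metric, and let
$\cW_G$ be Parada's space, recalled in Section~\ref{sec:group}. For every
$V\in L^\infty(G,\R)$, equation \eqref{eq:Sch} with control space $\cW_G$ has
STAC of phases.
\end{theorem}

\begin{proposition}[Global control]\label{prop:global}
On any closed connected $(M,g)$, STAC of phases implies $L^2$-STAC.
\end{proposition}

\begin{corollary}\label{cor:main}
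In the setting of Theorem~\ref{thm:hom} or of Theorem~\ref{thm:group}, equation
\eqref{eq:Sch} is $L^2$-STAC for every $V\in L^\infty(M,\R)$.
\end{corollary}

The homogeneous case is proved completely in Sections~\ref{sec:prelim},
\ref{sec:hom} and~\ref{sec:global}. Section~\ref{sec:general} is a complement,
which recovers the controllability theorem of \cite{BDP} without Nash's theorem
and with a number of potentials linear in $d$.

\subsection{Heuristic ideas}
Put $\Gamma(f,h):=\langle\nabla f,\nabla h\rangle_g$ and $B(f):=\Gamma(f,f)$. On a
homogeneous space the dynamics lets us apply $\Gamma$ to phases that we already
control. To use the Stone--Weierstrass theorem, we would like to multiply them
instead. Any smooth map $\chi$ into a unit sphere makes this possible. Since
$\sum_j\chi_j^2=1$ and $\sum_j\chi_j\nabla\chi_j=0$, expanding
$\nabla(\chi_jf)=\chi_j\nabla f+f\nabla\chi_j$ gives
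\begin{equation}\label{eq:IMS}
\boxed{\ \sigma fh=\sum_{j=1}^N\Gamma(\chi_jf,\chi_jh)-\Gamma(f,h),
\qquad \sigma:=\sum_{j=1}^N B(\chi_j).\ }
\end{equation}
If $\chi$ is equivariant, $\sigma$ is constant. Taking $f$ of degree $2$ and $h$
of degree $n-1$ in $\chi$, we obtain degree $n+1$ from functions of degree at most
$\max(3,n)$.

Identity \eqref{eq:IMS} is the classical IMS localization formula; see \cite{Sim}.
Its special case with $\chi$ proportional to $(\cos\theta_j,\sin\theta_j)_j$, for
a rescaled Nash embedding $\theta$, and with exponentials $f,h$ is the key
identity \cite[(3.6)]{BDP}. What we add is that $\chi$ need not be isometric, and
that filtering by total degree from degree three removes all case distinctions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Phase saturation}
Controls can be concatenated and the propagators are isometries, so approximation
errors add up. This gives the following rule.
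\begin{itemize}
\item[(R)] Let $U$ be a finite product of reachable operators and of free
evolutions $e^{-itH}$, $t>0$, of total duration $\tau\ge0$. Then every
$\psi_0\in\S_M$ can be steered $\varepsilon$-close to $U\psi_0$ in time at most
$\tau+\varepsilon$.
\end{itemize}
In particular, a unitary operator is reachable if it is a strong limit of such
products with $\tau\to0$.

For a convex cone $\cC\subset C^\infty(M,\R)$, let $\cV:=\cC\cap(-\cC)$ be the
largest vector space that it contains. Call $\cC$ \emph{stable} if $-B(f)\in\cC$
for all $f\in\cV$. The next lemma is the phase saturation principle of
\cite{DN,CP}.

\begin{lemma}\label{lem:phase}
The set
$\cC_{\rm ph}:=\{\varphi\in C^\infty(M,\R): e^{it\varphi}\text{ is reachable for
all }t\ge0\}$
is a stable cone containing $\cW$, and it is closed in $C^\infty(M,\R)$ under
uniform limits. If it is dense in $L^2(M,\R)$, then \eqref{eq:Sch} has STAC of
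phases.
\end{lemma}

\begin{proof}
By (R), $\cC_{\rm ph}$ is closed under sums, nonnegative multiples and uniform
limits. Let $A$ be self-adjoint on $H^2(M)$, and let $\varphi,\psi$ be smooth with
$\varphi$ real. Differentiating $e^{-i(1-s)A}e^{is\varphi}\psi$ in $s$ gives
\begin{equation}\label{eq:Duhamel}
\|e^{-iA}\psi-e^{i\varphi}\psi\|
\le\int_0^1\|(A+\varphi)e^{is\varphi}\psi\|\,ds .
\end{equation}
For $\varphi\in\cW$, take $A=\delta H-\varphi$. Then $e^{-iA}$ is the propagator
of a constant control over time $\delta$, and the right side of
\eqref{eq:Duhamel} is $O(\delta)$. For $\pm f\in\cC_{\rm ph}$, take
$\varphi=-B(f)$ and
\[
A=e^{-if/\sqrt\delta}\,\delta H\,e^{if/\sqrt\delta}
=\delta H-i\sqrt\delta\,\bigl(2\Gamma(f,\cdot)+\Delta f\bigr)+B(f).
\]
Then $e^{-iA}=e^{-if/\sqrt\delta}e^{-i\delta H}e^{if/\sqrt\delta}$ is a product
as in (R), and the right side is $O(\sqrt\delta)$. In both cases
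$e^{-iA}\to e^{i\varphi}$ strongly as $\delta\to0$, by density of smooth
functions, so $e^{i\varphi}$ is reachable. Rescaling $\varphi$ or $f$ shows that
$\varphi\in\cC_{\rm ph}$.

Finally, if $\cC_{\rm ph}$ is dense, each $\varphi\in L^2(M,\R)$ is an almost
everywhere limit of functions $\varphi_n\in\cC_{\rm ph}$. Then
$e^{i\varphi_n}\to e^{i\varphi}$ strongly, by dominated convergence.
\end{proof}

\begin{remark}\label{rem:constant}
If $1\in\cW$, constant phases are reachable by Lemma~\ref{lem:phase}. Phase
control up to a constant, as defined in \cite{P}, is then equivalent to our STAC
of phases. Hence Proposition~\ref{prop:global} contains
\cite[Proposition~1.1]{P}.
\end{remark}

\subsection{Homogeneous spaces}
In this subsection a compact Lie group $G$ acts smoothly and transitively on $M$
by isometries. The first lemma is the sign recovery argument of
\cite[Lemma~3.1]{P}.

\begin{lemma}\label{lem:signs}
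Let $\cC$ be a stable cone containing the constants, and let $E\subset\cV$ be a
finite-dimensional $G$-invariant subspace. Then $\Gamma(f,h)\in\cV$ for all
$f,h\in E$.
\end{lemma}

\begin{proof}
The function $\sum_kB(e_k)$ is the same for all $L^2$-orthonormal bases $(e_k)$ of
$E$. It is therefore $G$-invariant, hence equal to a constant $c$. So $\cC$
contains both $-B(e_1)$ and $B(e_1)=c-\sum_{k\ge2}B(e_k)$. Any unit vector of $E$
can serve as $e_1$, and polarization finishes the proof.
\end{proof}

The second lemma is the classical transitive case of the Mostow--Palais embedding
theorem.

\begin{lemma}\label{lem:embed}
There are an orthogonal representation $\rho$ of $G$ on some $\R^N$ and a smooth
injection $\chi:M\to S^{N-1}$ with $\chi(ax)=\rho(a)\chi(x)$ for $a\in G$,
$x\in M$.
\end{lemma}

\begin{proof}
Let the components of $\chi^k$ be an orthonormal basis of the sum of the first $k$
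real eigenspaces of $\Delta$. That sum is $G$-invariant, so $\chi^k$ is
equivariant for an orthogonal representation, and $|\chi^k|$ is a positive
constant. Fix $o\in M$. The stabilizers $K_k$ of the vectors $\chi^k(o)$ form a
decreasing sequence of closed subgroups. Eigenfunctions separate points, so
$\bigcap_kK_k$ is the stabilizer $K$ of $o$. The dimension of $K_k$, and then its
number of components, is eventually constant. Thus $K_k=K$ for large $k$, which
means that $\chi^k$ is injective. Take $\chi=\chi^k/|\chi^k|$.
\end{proof}

\section{Finite saturation on homogeneous spaces}\label{sec:hom}

Let $\chi$ be any map as in Lemma~\ref{lem:embed}. Denote by $\cP_n$ the space of
real polynomials of degree at most $n$ in $\chi_1,\dots,\chi_N$, regarded as
functions on $M$. Each $\cP_n$ is finite-dimensional and $G$-invariant, and
$\cW_M=\cP_3$.

\begin{theorem}\label{thm:sat}
A stable cone that contains $\cP_3$ contains every $\cP_n$.
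\end{theorem}

\begin{proof}
The function $\sigma=\sum_jB(\chi_j)$ is $G$-invariant, hence constant. It is
positive because $\chi$ is not constant. Suppose that $\cP_n\subset\cV$ for some
$n\ge3$. A monomial of degree $n+1$ is a product $fh$ with $f\in\cP_2$ and
$h\in\cP_{n-1}$. The functions $f,h,\chi_jf,\chi_jh$ all lie in $\cP_n$. By
Lemma~\ref{lem:signs} with $E=\cP_n$, every term on the right of \eqref{eq:IMS}
lies in $\cV$. Hence $fh\in\cV$, and so $\cP_{n+1}\subset\cV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
By Lemma~\ref{lem:phase} and Theorem~\ref{thm:sat}, $\cC_{\rm ph}$ contains the
unital algebra $\bigcup_n\cP_n$. This algebra separates points, so it is dense by
the Stone--Weierstrass theorem. The last assertion of Lemma~\ref{lem:phase}
applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sat} involves no limits. It also applies to the saturation set
$\mathcal H_\infty(\cW_M)$ of \cite{P}, which is a stable cone. Moreover
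$\bigcup_n\cP_n$ is the whole real representative algebra $\mathcal R(M,\R)$.
Indeed, its complexification is dense and is preserved by the projections onto the
isotypic components of $L^2(M)$, which are finite-dimensional. So the inclusion
$\mathcal R(M,\R)\subset\mathcal H_\infty(\cW_M)$ of \cite[Theorem~4.1]{P} holds
for our space too.
\end{remark}

\section{Finite saturation on compact Lie groups}\label{sec:group}

This section is needed only for the particular space $\cW_G$. That space is
defined through highest weights so as to fit an induction in \cite{P}, and we keep
that induction. We can do without the covering group and the formula for the
Casimir eigenvalues.

Fix a maximal torus with Lie algebra $\mathfrak t$ and a system of positive roots.
Give $\mathfrak t^*$ the scalar product dual to the metric. We use two textbook
results \cite{Knapp}.
\begin{itemize}
\item \emph{Highest weights.} The irreducible unitary representations $\pi_\alpha$
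are indexed by the monoid $\Lambda^+\subset\mathfrak t^*$ of dominant weights of
$G$. Each has a unit vector $v_\alpha$ on which $X\in\mathfrak t$ acts by
$i\alpha(X)$ and which the positive root vectors annihilate. A nonzero vector with
these two properties, in any finite-dimensional unitary representation, generates
a copy of $\pi_\alpha$.
\item \emph{Peter--Weyl.} The spaces $\cE_\alpha$ spanned by the matrix
coefficients of $\pi_\alpha$ have dense sum in $L^2(G)$.
\end{itemize}

Let $\alpha_1,\dots,\alpha_s$ be any finite list of nonzero generators of
$\Lambda^+$; a particular list is fixed in \cite{P}. For $n\in\N_0^s$ write
$\alpha(n)=\sum_jn_j\alpha_j$, and set
\[
\mathcal F:=\bigl\{\alpha(n):\ n\ne0,\ \
\langle\alpha(n)-\alpha_j,\alpha_j\rangle=0\text{ for all }j\text{ with }n_j>0
\bigr\}.
\]
This set contains each $\alpha_j$. It is finite, because the support $I$ of $n$
determines $\alpha(n)$: this vector lies in the span of $(\alpha_j)_{j\in I}$ and
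has prescribed scalar products with them. By definition, $\cW_G$ is spanned by $1$
and the real and imaginary parts of the functions in $\cE_\alpha$,
$\alpha\in\mathcal F$.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Put $q_\alpha(x):=\langle\pi_\alpha(x)v_\alpha,v_\alpha\rangle$. The orbit of
$v_\alpha$ spans the representation space, so the two-sided translates of
$q_\alpha$ span $\cE_\alpha$. The vector $v_\alpha\otimes v_\beta$ generates a
copy of $\pi_{\alpha+\beta}$, so $q_\alpha q_\beta=q_{\alpha+\beta}$. By Schur's
lemma each $q_\alpha$ is an eigenfunction of $\Delta$. Extend $\Gamma$
complex-bilinearly. Since $2\Gamma(f,h)=\Delta(fh)-f\Delta h-h\Delta f$, the
function $\Gamma(q_\alpha,q_\beta)$ is a constant multiple of $q_{\alpha+\beta}$.
At the identity, $q_\alpha=1$, while $dq_\alpha$ equals $i\alpha$ on
$\mathfrak t$. It vanishes on $\mathfrak t^\perp$, because root vectors change the
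weight. This determines the constant:
\begin{equation}\label{eq:Cartan}
\Gamma(q_\alpha,q_\beta)=-\langle\alpha,\beta\rangle\,q_{\alpha+\beta}.
\end{equation}

Take $\cC=\cC_{\rm ph}$. We show that $\cE_{\alpha(n)}\subset\cV+i\cV$ by
induction on $\sum_jn_j$. If $n=0$ or $\alpha(n)\in\mathcal F$, this follows from
$\cW_G\subset\cV$. Otherwise there is a $j$ with $n_j>0$ such that
$\beta:=\alpha(n)-\alpha_j$ is not orthogonal to $\alpha_j$. Let $E$ be the space
of real and imaginary parts of functions in $\cE_\beta+\cE_{\alpha_j}$. It is
invariant under $G\times G$, and $E\subset\cV$ by the induction hypothesis. By
Lemma~\ref{lem:signs}, the complex span of $\Gamma(E,E)$ lies in $\cV+i\cV$. This
span is invariant under $G\times G$ and contains $q_{\alpha(n)}$ by
\eqref{eq:Cartan}, so it contains $\cE_{\alpha(n)}$. The Peter--Weyl theorem and
Lemma~\ref{lem:phase} conclude the proof.
\end{proof}

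\section{From phase control to global controllability}\label{sec:global}

We write down an exact trajectory for an unrestricted real potential, and then
imitate that potential by phase multiplications. Recovering a potential from a
prescribed density is the inverse engineering method of the physics literature
\cite{TMRM}. Equation \eqref{eq:continuity} below also appears in \cite{KL} and
\cite[Remark~5.1]{P}, where it produces a flow of diffeomorphisms. Nersesyan
\cite[Corollary~1.6]{Ner} alternates free evolution and phase multiplication in
the same way to stay near a plane wave.

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Fix $\varepsilon,\tau>0$. For $j=0,1$, write $\psi_j=|\psi_j|e^{i\theta_j}$ with
$\theta_j$ real, bounded and measurable. Choose smooth positive $a_j\in\S_M$ with
$\|a_j-|\psi_j|\|<\varepsilon$. For $0\le t\le\tau$ let
$r_t:=(1-t/\tau)a_0^2+(t/\tau)a_1^2$, and let $S_t$ be the solution with mean zero
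of
\begin{equation}\label{eq:continuity}
\partial_tr_t+2\dv(r_t\nabla S_t)=0 .
\end{equation}
Here $\partial_tr_t$ has mean zero. Since $M$ is connected and $r_t>0$, the
operator $\dv(r_t\nabla\,\cdot)$ is an isomorphism between the mean-zero subspaces
of $H^{k+2}$ and $H^k$ for each $k\ge0$. It depends affinely on $t$, so $S$ exists
and is smooth on $[0,\tau]\times M$.

Set $\Psi_t:=\sqrt{r_t}\,e^{iS_t}$. By \eqref{eq:continuity},
\[
\Im\bigl(\overline{\Psi_t}\,(i\partial_t-H)\Psi_t\bigr)
=\tfrac12\partial_tr_t+\dv(r_t\nabla S_t)=0 .
\]
Thus $Q_t:=(i\partial_t\Psi_t-H\Psi_t)/\Psi_t$ is real and uniformly bounded, and
$i\partial_t\Psi_t=(H+Q_t)\Psi_t$. As $h\downarrow0$, uniformly in
$t\in[0,\tau-h]$ and in the $L^2$ norm,
\[
e^{ihQ_t}\Psi_{t+h}=\Psi_t-ihH\Psi_t+O(h^2),\qquad
e^{-ihH}\Psi_t=\Psi_t-ihH\Psi_t+o(h).
\]
The first expansion is Taylor's formula. In the second, the remainder is
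$-i\int_0^h(e^{-isH}-1)H\Psi_t\,ds$, and the set $\{H\Psi_t:0\le t\le\tau\}$ is
compact in $L^2$. Therefore $\|e^{-ihQ_t}e^{-ihH}\Psi_t-\Psi_{t+h}\|=o(h)$
uniformly in $t$. Take $h=\tau/n$ and
\[
U_n:=\bigl(e^{-ihQ_{(n-1)h}}e^{-ihH}\bigr)\cdots\bigl(e^{-ihQ_0}e^{-ihH}\bigr).
\]
All factors are unitary, so $\|U_n\Psi_0-\Psi_\tau\|\le n\cdot o(\tau/n)\to0$. For
large $n$ it follows that
\[
\bigl\|e^{i(\theta_1-S_\tau)}\,U_n\,e^{i(S_0-\theta_0)}\psi_0-\psi_1\bigr\|
<3\varepsilon .
\]
The operator here is a product of reachable phases and of free evolutions of total
duration $\tau$. By (R), $\psi_0$ can be steered $4\varepsilon$-close to $\psi_1$
in time at most $\tau+\varepsilon$.
\end{proof}

Corollary~\ref{cor:main} follows from Theorems~\ref{thm:hom} and~\ref{thm:group}
and Proposition~\ref{prop:global}.

\section{Arbitrary closed manifolds}\label{sec:general}

Without symmetry we divide by $\sigma$. We replace Lemma~\ref{lem:signs} by one
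extra potential and a limit that isolates a mixed term, a familiar device in
saturation arguments.

\begin{proposition}
Every closed connected Riemannian manifold of dimension $d\ge1$ has a control
space $\cW\subset C^\infty(M,\R)$ of dimension at most $18d+10$ for which
\eqref{eq:Sch} has STAC of phases and is $L^2$-STAC, for every
$V\in L^\infty(M,\R)$.
\end{proposition}

\begin{proof}
Take a Morse function $x_1$, and a smooth function $x_2$ with $dx_2\ne0$ at the
finitely many critical points of $x_1$. Composing $(x_1,x_2)$ with inverse
stereographic projection gives $\chi:M\to S^2$ with $\sigma>0$ everywhere. Define
$\cP_n$ from this $\chi$ as before, so that $\dim\cP_2\le9$. Let $E$ be spanned by
$1$ and the components of a Whitney embedding into $\R^{2d}$. Let $(f_k)$ be a
basis of
\[
F:=\operatorname{span}_\R\{pe/\sigma:\ p\in\cP_2,\ e\in E\},
\qquad\text{and put}\qquad \cW:=F+\R\sum_kB(f_k).
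\]
Then $\dim\cW\le9(2d+1)+1$.

Take $\cC=\cC_{\rm ph}$. It contains $\sum_lB(f_l)$ and each $-B(f_l)$, hence each
$B(f_k)$. For $h\in\cV$ it therefore contains
$\bigl(B(f_k)-B(f_k\mp\delta h)\bigr)/(2\delta)$, which tends uniformly to
$\pm\Gamma(f_k,h)$ as $\delta\downarrow0$. Thus $\Gamma(F,\cV)\subset\cV$.

The vector space
$\mathcal A:=\{w\in C^\infty(M,\R):pw/\sigma\in\cV\text{ for all }p\in\cP_2\}$
contains $1$. Given $w\in\mathcal A$, $e\in E$ and $p,p'\in\cP_1$, apply
\eqref{eq:IMS} to $f=pe/\sigma$ and $h=p'w/\sigma$. Since $f,\chi_jf\in F$ and
$h,\chi_jh\in\cV$, we get $pp'ew/\sigma\in\cV$. The products $pp'$ span $\cP_2$,
so $ew\in\mathcal A$. Hence $\mathcal A$ contains the algebra generated by $E$,
and $\sigma^{-1}\mathcal A\subset\cV$ is dense by the Stone--Weierstrass theorem.
Now apply Lemma~\ref{lem:phase} and Proposition~\ref{prop:global}.
\end{proof}

\end{document}
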